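# Adaptive Generalized Group Testing without Monotonicity: The Number of Tests up to a Power of log* d

Claude

*Autonomous unpublished manuscript*

## Abstract

In generalized group testing, $d$ of $n$ items are defective, and a pool containing $x$ defectives tests positive with probability $f(x)$, independently of other tests. Cheng, Jaggi and Zhou bounded the number of non-adaptive tests needed when $f$ is monotone. We consider adaptive testing with an *arbitrary* non-constant $f$. Both $f$ and $d$ are known, and the error probability is fixed.

Let $A(f)$ be the largest squared Hellinger distance between the outcome laws at two counts $x,y$ with $|x-y|\le\sqrt{1+\min\{x,d-x\}}$. In the sparse regime $d\le n^\theta$, $\theta<1$, we prove that the optimal number of adaptive tests is $d\log n/A(f)$, up to constants and a factor $(1+\log^*d)^{53}$, uniformly over all $f$. The iterated logarithm disappears if $f$ is monotone, if $f$ takes boundedly many values, or if a constant fraction of $A(f)$ is attained at a slightly shorter distance. We do not know whether it can always be removed.

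The main new tool is an amplifier. After a small investment of tests, it produces pools whose defective count jumps by a large prescribed amount according to whether a single defective is present in a given cell.

## I. Introduction

Group testing [2], [3] identifies a few defective items by testing pools. In many variants, including noisy, dilution and threshold testing [4], the outcome law depends only on the number of defectives in the pool. Cheng, Jaggi and Zhou [1] proposed to treat such models together, through a test function $f$ that may vary with $d$, and asked which feature of $f$ governs the number of tests. For monotone $f$ and non-adaptive designs, their bounds match for noisy functions and several examples, and are within a factor $d^{1+o(1)}$ in general.

Non-adaptive designs for general count-dependent outcomes can be analyzed by random coding [5], [6]. Sharp constants for constant-column threshold testing are studied in [7], [8]. Precise adaptive results, such as [9], [10], mainly concern noisy versions of the OR test.

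The general adaptive problem is harder because it behaves like a multiple-access channel with feedback, where past outputs let the senders correlate their inputs [11]. It is stated in [12] that adaptive schemes obey the lower bound computed from i.i.d. Bernoulli designs in every count-dependent model. That argument treats the inclusion indicators as i.i.d., and Example 1 below shows that the statement fails in this generality.

Non-monotone responses are natural. An assay may lose sensitivity at high concentration, and a receiver may respond only when the number of active senders lies in a band. To our knowledge, no published result determines the adaptive sample complexity for general $f$.

### A. Our contributions

We introduce a contrast parameter $A(f)$. For known $f$ and $d$ and fixed error probability, we prove the following.

- For every non-constant $f$, an adaptive scheme finds all defectives with $O((1+\log^*d)^{53}\,d\log n/A(f))$ tests.
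- In the sparse regime, every adaptive scheme needs $\Omega(d\log n/A(f))$ tests.
- In that regime the bounds match up to constants for broad classes of functions. These include functions for which no scheme can be order-optimal if its counts, given the past, are sums of independent Bernoulli variables.
- As a by-product, for monotone $f$ the adaptive and non-adaptive complexities in the sparse regime are both $\Theta(d\log n/A(f))$.

Section II defines the model and Section III describes the scheme. Section IV states the results and Section V explains the ideas. Sections VI–VIII and the appendices contain the proofs.

## II. Problem Formulation

The defective set $\mathcal D$ is a uniformly random $d$-subset of $\mathcal N=\{1,\dots,n\}$, where $1\le d<n$. Write $Z(S)=|S\cap\mathcal D|$. A test of $S$ is positive with probability $f(Z(S))$, where $f:\{0,\dots,d\}\to[0,1]$ is non-constant. Each test has fresh randomness, even when a pool is repeated. The tester knows $d$ and $f$.

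Fix $\varepsilon\in(0,1)$. Let $T_{\rm ad}$ and $T_{\rm na}$ be the smallest test budgets with which an adaptive or a non-adaptive scheme, respectively, outputs $\mathcal D$ with probability at least $1-\varepsilon$. Schemes may be randomized. We make no claim about running time.

Logarithms are natural, and $\log^*d$ is the number of logarithms needed to bring $d$ to at most $1$. Implied constants never depend on $n$, $d$ or $f$. We write $\mathrm{kl}$ for binary relative entropy, and $\rho$ for the Hellinger metric:
$$\rho(a,b)^2=(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2 .$$
Recall that $\rho(a,b)^2\le\min\{\mathrm{kl}(a\|b),\,2|a-b|\}$. Finally, put $v_x=1+\min\{x,d-x\}$.

## III. Test Design and Decoding

Fix counts $x_1,x_2$ with $f(x_1)\ne f(x_2)$, and let $v=\min\{x_1,d-x_1\}$. Complementing every pool replaces $f(x)$ by $f(d-x)$, so we may assume $x_1=v\le d/2$.

**Probes.** A *probe* tests one pool $O(\rho(f(x_1),f(x_2))^{-2})$ times and returns the bit given by the likelihood-ratio test between $x_1$ and $x_2$. Let $\phi(t)$ be the mean of this bit when the pool has $v+t$ defectives, extended by zero to all of $\mathbb Z$. By the Bhattacharyya bound we can ensure
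$$\phi(x_2-x_1)-\phi(0)\ge 1/2. \tag{1}$$
Let $P_\nu$ denote a Poisson variable of mean $\nu$. For integers $\mu\ge0$, set
$$\phi_\mu(t)=\mathbb E\,\phi(t+P_\mu-\mu).$$

**Shifts.** We search a working set $\mathcal W$ that holds about $\hat d$ defectives. For a range of integers $t$, a preliminary stage supplies a padding set $B_t$, disjoint from $\mathcal W$, which acts like $v+t$ defectives. To *probe $S\subseteq\mathcal W$ with shift $t$* is to probe $S\cup B_{t+P_\mu-\mu}$, with a fresh $P_\mu$. If that padding set is unavailable, the result is $0$. The resulting bit has mean close to $\phi_\mu(Z(S)+t)$.

**The amplifier.** Let $k\ge w$ be a power of two, and let $L_1,\dots,L_w$ be distinct lines through the origin of the plane $\mathbb F_k^2$. The points of the plane label disjoint *cells* of items, and we identify a set of points with the union of its cells. Let $\xi_j$ be the number of defectives in cell $j$, and define
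$$S_j=\bigcup_{a=1}^w(j+L_a)\setminus\{j\},\qquad b_j=\sum_{a=1}^w Z(j+L_a).$$
The lines through $j$ meet only at $j$. Hence
$$Z(S_j)=b_j-w\xi_j. \tag{2}$$

**One round.** The parameters $x,w,\mu,k,\lambda$ are chosen in Section VI. Put $q=\lambda/\hat d$.

1. Each item of $\mathcal W$ independently joins at most one cell, choosing each cell with probability $q$.
2. Using $O(k^2)$ shifted probes of unions of cells, compute integer predictions $\hat b_j$ for all $j$.
3. For each $j$, probe $S_j$ with shift $x+w-\hat b_j$, and call the result $Y_j$.

**Decoding rule.** In each round, item $i$ receives the score
$$\pm\sum_j\big(\mathbf 1\{i\text{ is in cell }j\}-q\big)Y_j, \tag{3}$$
where the sign is that of $\phi_\mu(x)-\phi_\mu(x+w)$. After many independent rounds, an item is declared defective if its average score exceeds a threshold.

## IV. Main Results

**Definition 1 (Contrast parameter).**
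$$A(f)=\max\big\{\rho(f(x),f(y))^2:\ 0\le x,y\le d,\ |x-y|\le\sqrt{v_x}\big\}.$$
Let $\log^{(m)}$ be the $m$-fold iterate of $t\mapsto\max\{1,\log t\}$. Define $A^{(m)}(f)$ in the same way, under the constraint $|x-y|\le\max\{1,\sqrt{v_x}/\log^{(m)}v_x\}$.

Adjacent counts are always admissible, so $0<A^{(m)}(f)\le A(f)\le2$.

### A. Achievability/Upper bound

**Theorem 1.** *For every non-constant $f$ and all $1\le d<n$:*

*a)* $T_{\rm ad}=O_\varepsilon\big((1+\log^*d)^{53}\,d\log n/A(f)\big)$.

*b) For every fixed $m\ge1$,* $T_{\rm ad}=O_{\varepsilon,m}\big(d\log n/A^{(m)}(f)\big)$.

We have not optimized the exponent $53$.

### B. Converse/Lower bound

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every non-constant $f$,*
$$T_{\rm ad}\ge c\,\frac{(1-\varepsilon)\,d\log\lfloor n/d\rfloor-\log2}{A(f)}.$$

### C. Comparison between upper and lower bounds

**Theorem 3.** *Fix $\varepsilon,\theta\in(0,1)$, let $n$ be large, and let $d\le n^\theta$. For every non-constant $f$,*
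$$\Omega\Big(\frac{d\log n}{A(f)}\Big)\le T_{\rm ad}\le O\Big((1+\log^*d)^{53}\,\frac{d\log n}{A(f)}\Big).$$
*Moreover, $T_{\rm ad}=\Theta(d\log n/A(f))$ in each of the following cases.*

*a) $A^{(m)}(f)=\Omega(A(f))$ for some fixed $m$.*

*b) $f$ takes a bounded number of distinct values.*

*c) $f$ is monotone. In this case $T_{\rm na}$ has the same order.*

Both examples below are in the regime of Theorem 3.

**Example 1.** For large even $d$, let
$$f(x)=\frac14+\frac{\log(1+|x-d/2|)}{2\log d}.$$
Then $T_{\rm ad}=\Theta(d\log n)$. However, a test whose count is a sum of independent Bernoulli variables carries only $O(1/\log^2d)$ nats, however it is padded with known defectives. In particular, $T_{\rm na}=\Omega(d\log^2d\,\log n)$.

**Example 2.** For $f(x)=\min\{x/u,1\}$ with an integer $1\le u\le d/2$, both complexities are $\Theta(d\sqrt u\log n)$. The bound stated in [1] for this family is $O(du\log n)$.

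## V. Intuition and Proof Sketches

**A. Achievability.** Adding one defective moves a count by one, whereas the two informative counts may be far apart. Identity (2) bridges this distance. Once the line counts are known, one defective in cell $j$ moves the count of $S_j$, relative to its prediction, by $w$. There are $k^2$ cells to read and only $wk$ lines to measure, so the lines are cheap when $k\gg w$. The set $S_j$ holds order $wk$ defectives and must fit in a pool of count about $v$. This limits $w$ to about $\sqrt v$.

The geometry itself is classical. The lines form a partial spread [13], and (2) is the identity behind finite Radon inversion [14].

The difficulty is to measure the lines through an arbitrary $f$. For small $w$, we learn each line count only up to shifts that $f$ can barely detect. For large $w$, we smooth $\phi$ at a scale $s$ and estimate Walsh coefficients of $(\xi_j)$ to accuracy $s$. This requires $k/w$ to be only a power of $\log(\sqrt v/s)$. Near the top scale, one amplifier therefore spans the distances from $\sqrt v/R$ down to $\sqrt v/\exp(R^{1/25})$. A total of $O(\log^*v)$ ranges covers all distances, and one of them carries a corresponding share of the contrast.

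**B. Converse.** A test can reveal much more than $A(f)$ nats only if its count, given the past, has a substantial chance of lying many multiples of $\sqrt{v_x}$ from its mean. Learning that such a deviation occurred says a great deal about the individual defectives. But for independent defectives, the individual informations sum to at most the joint information. We add a genie that occasionally reports deviations, and compare the two quantities. This follows the dependence-balance and parallel-channel method of Hekstra and Willems [15].

## VI. Proof of Theorem 1

Write $\exp^{(J)}$ for the $J$-fold exponential.

**Proposition 1.** *There is $J_0=J_0(\varepsilon)$ with the following property. In the setting of Section III, suppose that $J\ge J_0$ is an integer, $R\ge J^{25}$, and*
$$\exp^{(2)}(J)\le v\le\exp^{(J)}(R),\qquad |x_1-x_2|\le\frac{\sqrt v}{4R}.$$
*Then $O(J^3d\log n)$ probes recover $\mathcal D$ with probability at least $1-\varepsilon$.*

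Small values of $v_x$ are handled by the following lemma, proved in Appendix A.

**Lemma 1.** *If $|x-y|\le\sqrt{v_x}$ and $f(x)\ne f(y)$, then*
$$T_{\rm na}=O_\varepsilon\big(\sqrt{v_x}\,d\log n/\rho(f(x),f(y))^2\big).$$
*For monotone $f$, the factor $\sqrt{v_x}$ may be omitted.*

*Proof of Theorem 1.* For a), let $x,y$ attain $A(f)$. If $v_x$ is below a sufficiently large constant, apply Lemma 1. Otherwise take $J=\max\{J_0,\log^*(2v_x)\}$ and $R=J^{25}$. Every count $z$ between $x$ and $y$ has $\min\{z,d-z\}\in[v_x/2,2v_x]$. Go from $x$ to $y$ in $O(R)$ integer steps of length at most $\sqrt{v_x/2}/(4R)$. By the triangle inequality, the endpoints of some step have $\rho^2=\Omega(A(f)/J^{50})$. Apply Proposition 1 to them.

For b), argue in the same way with a pair attaining $A^{(m)}(f)$, with $J=\max\{J_0,m+1\}$ and $R=\log^{(m)}v_x$. Now $O(1)$ steps suffice. ∎

The rest of this section proves Proposition 1. Implied constants are absolute, and inequalities are asserted for sufficiently large $J$. Since $J\le\log\log v$, fixed powers of $J$ and of $\log v$ are then smaller than any fixed positive power of $v$. The scheme stops if it exceeds its budget or cannot carry out a step.

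### A. Standard tools

Let $\nabla\phi(t)=\phi(t+1)-\phi(t)$. We use three facts.

**(F1)** For each $K$ there is $c_K>0$ such that a binomial variable with variance $\varsigma^2\ge1/K$ has mass at least $c_K/\varsigma$ at every point of its support within $K\varsigma$ of its mean. This follows from Stirling's formula.

**(F2)** The total variation distance between $\mathrm{Bin}(u,p)$ and $P_\nu$ is at most $p+|up-\nu|/\sqrt\nu$. The first term is the Poisson approximation bound of [16]. The second is the Hellinger bound between two Poisson laws.

**(F3)** For $\Phi(\nu)=\mathbb E\phi(y+P_\nu)$, we have $\Phi'(\nu)=\mathbb E\nabla\phi(y+P_\nu)$ and $\Phi''(\nu)=\mathbb E\nabla^2\phi(y+P_\nu)$. Moreover,
$$|\Phi'(\nu)|\le\min\{1,\nu^{-1/2}\},\qquad |\Phi''(\nu)|\le\min\{2,\nu^{-1}\}.$$
Indeed, these derivatives are the covariances of $\phi(y+P_\nu)$ with $(P_\nu-\nu)/\nu$ and $((P_\nu-\nu)^2-P_\nu)/\nu^2$, whose variances are $1/\nu$ and $2/\nu^2$. In particular, $|\nabla\phi_\mu|\le\mu^{-1/2}$ and $|\nabla^2\phi_\mu|\le\mu^{-1}$.

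The next lemma is the usual analysis of item-by-item decoding, as in [1], [17]. It follows from Bernstein's inequality and a union bound.

**Lemma 2.** *Suppose that i.i.d. rounds give each item a score in $[-1,1]$ with second moment at most $a$. Suppose the mean is $0$ for non-defectives and at least $b$ for defectives, where $0<b\le a$. Then after $O(ab^{-2}\log n)$ rounds, thresholding the averages at $b/2$ classifies all items correctly with probability at least $1-1/n$.*

The following is a standard elimination argument; compare [18].

**Lemma 3.** *Let $\mathcal C$ be a known family of $N\le v$ functions from a finite set to $[0,1]$. Suppose that for each $t$ we can draw i.i.d. bits whose mean is within $\eta$ of $\psi_*(t)$, for one unknown $\psi_*\in\mathcal C$. Then $O(N\eta^{-2}\log v)$ bits suffice to find $\hat\psi\in\mathcal C$ with $\|\hat\psi-\psi_*\|_\infty\le4\eta$, with probability at least $1-v^{-2}$.*

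*Proof.* While two surviving functions differ by more than $4\eta$ at some $t$, estimate the mean at $t$ to within $\eta$. Delete every function more than $2\eta$ from the estimate. Each step deletes a function, and $\psi_*$ survives if all estimates are accurate. Output any survivor. ∎

### B. Choice of scale

Put $\delta=1/(100J)$.

**Lemma 4.** *There are integers $\mu\ge0$, $w\ge1$ and $x$, with $x,x+w\in[-\sqrt v,\sqrt v]$, such that*
$$|\phi_\mu(x+w)-\phi_\mu(x)|\ge\delta, \tag{4}$$
*and one of the following holds.*

- *Short case: $\mu=0$ and $w\le v^{1/100}$.*
- *Long case: with $s=\sqrt\mu$, there are $\Lambda\in[J,\log v]$ and an integer $x'$ with $|x'|\le v^{0.6}$ such that*
$$|\nabla\phi_\mu(x')|\ge\frac1{\Lambda^3s},\qquad s\ge\max\{\sqrt v\,e^{-\Lambda},v^{1/250}\},\qquad w\le\min\{\sqrt v/\Lambda^{22},s^{3/2}\}. \tag{5}$$

*Proof.* Define
$$R_0=R,\qquad R_{i+1}=\min\{\exp(R_i^{1/25}),\,R_iv^{1/1000}\},\qquad s_i=\sqrt v/R_i .$$
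The $R_i$ increase. Let $I$ be the first index with $s_I<v^{1/200}$. Then $s_I\ge1$, so $R_I\le\sqrt v$. The second branch of the minimum is therefore used at most $500$ times. Two uses of the first branch exceed one exponentiation, so that branch is used fewer than $2J$ times. Thus $I+1\le3J$.

Set $\mu_i=\lceil s_i^2\rceil$ for $i\le I$, and $\mu_{I+1}=0$. By (F3), the values of $\phi_{\mu_0}$ at $0$ and at $x_2-x_1$ differ by at most $1/4$. By (1), one of these two points, say $t$, has $|\phi(t)-\phi_{\mu_0}(t)|\ge1/8$. Telescoping gives an index $i\le I$ with
$$|\phi_{\mu_i}(t)-\phi_{\mu_{i+1}}(t)|\ge4\delta .$$
Now $\phi_{\mu_i}(t)=\mathbb E\phi_{\mu_{i+1}}(t+\zeta)$, where $\zeta$ is a centered integer variable of variance at most $\mu_i$. By Chebyshev's inequality, $|\zeta|\le\sqrt{\mu_i/\delta}$ with probability at least $1-\delta$. Hence there are points $x$ and $x+w$, one of them equal to $t$, with
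$$w\le15\sqrt J\,s_i,\qquad |\phi_{\mu_{i+1}}(x+w)-\phi_{\mu_{i+1}}(x)|\ge3\delta .$$
If $i=I$, this is the short case.

Otherwise put $\Lambda=\min\{R_i^{1/25},\log v\}$. The last two conditions of (5) hold for every $s\ge s_{i+1}$, by the recursion and because $s_i\ge v^{1/200}$. Call $\mu$ *steep* if the first condition of (5) holds for some $|x'|\le v^{0.6}$. If $\mu\le v$ is not steep and $|t'|\le\sqrt v$, then
$$|\phi_{2\mu}(t')-\phi_\mu(t')|\le\Lambda^{-3}+\Pr\big(|P_\mu-\mu|>v^{0.6}/2\big)\le2\Lambda^{-3}.$$
Start at $\mu=\mu_{i+1}$, and double $\mu$ until it is steep or exceeds $v$. There are at most $4\Lambda$ doublings, so the gap between the values at $x$ and $x+w$ falls by at most $16\Lambda^{-2}\le\delta$. We cannot reach $\mu>v$, since the gap would then be at most $w/\sqrt v<\delta$. So we stop at a steep $\mu$ that satisfies (4). ∎

We now fix the remaining parameters.

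- In the short case, $\beta=\delta/w$, and $k$ is the power of two in $[v^{1/3},2v^{1/3})$.
- In the long case, $\beta=\Lambda^{-3}$, and $k$ is the power of two in $[w\Lambda^{15},2w\Lambda^{15})$.

In both cases, set
$$\lambda=\delta/8,\qquad\alpha=\beta^2/16,\qquad M=\lfloor\alpha^2v\rfloor,\qquad\eta=v^{-1/50}.$$
Then
$$v^{-1/30}\le\alpha\le1/J,\qquad v^{0.9}\le M\le v/J^2,\qquad k^2\le M/100. \tag{6}$$
In the long case, (4) and (F3) also give
$$s\le w/\delta\le\min\{k,\sqrt v/\Lambda^{20}\}. \tag{7}$$

### C. Padding sets and predictions

Call a set $\mathcal W$ *ready* if the following hold.

- **(R1)** We know a number $\hat d\in[v/2,d]$ with $|Z(\mathcal W)/\hat d-1|\le4J/\sqrt v$.
- **(R2)** For each integer $|t|\le M/5$, we know a set $B_t$ disjoint from $\mathcal W$ such that $|\phi(Z(B_t)+z-v)-\phi(t+z)|\le\eta$ for all integers $0\le z\le M/5$.

If $\mathcal W$ is ready, $Z(S)\le M/5$ and $|t|\le M/6$, then Chebyshev's inequality for $P_\mu$ gives
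$$\big|\mathbb E[\text{probe of }S\text{ with shift }t]-\phi_\mu(Z(S)+t)\big|\le2\eta. \tag{8}$$

**Lemma 5.** *Using $O(v\log n)$ probes, with probability $1-O(J^{-2})$ we obtain a partition $\mathcal N=U\cup\mathcal W_1\cup\mathcal W_2$ such that $\mathcal D\cap U$ is known, $\mathcal W_1$ is ready, and $\mathcal W_2$ is ready once $\mathcal D\cap\mathcal W_1$ is known.*

Let $\psi(z)=\phi_\mu(x+w-wz)$. By (2), $\psi(\xi_j)$ would be the mean of $Y_j$ if predictions and padding were perfect. Define the error
$$e_j=\mathbb E[Y_j\mid\text{steps 1 and 2}]-\psi(\xi_j).$$

**Lemma 6.** *If $\mathcal W$ is ready, step 2 can be carried out with $O(k^2)$ probes so that*
$$k^{-2}\sum_j\mathbb Ee_j^2=O(J^{-6}).$$
*The procedure uses only cell labels and probe results, and not the identities of the items in the cells.*

Lemmas 5 and 6 are proved in Appendices B and C.

### D. Proof of Proposition 1

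Let $\mathcal W$ be ready, and put $d'=Z(\mathcal W)$ and $\pi=qk^2\le1$. The score (3) lies in $[-1,1]$ and has second moment at most $\pi+\pi^2\le2\pi$. The cell of a non-defective item is independent of $(Y_j)$, so its mean score is zero. By symmetry, each defective has mean score
$$\pm\frac1{d'}\sum_j\mathrm{Cov}(\xi_j,Y_j).$$

Here $\xi_j\sim\mathrm{Bin}(d',q)$ has variance in $[\lambda/2,2\lambda]$, and
$$\mathrm{Cov}(\xi_j,\psi(\xi_j))=\mathrm{Var}(\xi_j)\;\mathbb E\,\nabla\psi\big(\mathrm{Bin}(d'-1,q)\big).$$
The last expectation is within $2d'q\le\delta/2$ of $\nabla\psi(0)$. By (4) and the choice of sign, $\pm\mathrm{Cov}(\xi_j,\psi(\xi_j))\ge\lambda\delta/4$. By Cauchy–Schwarz and Lemma 6, the average of $|\mathrm{Cov}(\xi_j,e_j)|$ over $j$ is $O(\sqrt\lambda\,J^{-3})\le\lambda\delta/8$.

Each defective therefore has mean score at least $k^2\lambda\delta/(8d')\ge\pi\delta/16$. By Lemma 2, $O(\log n/(\pi\delta^2))$ rounds recover $\mathcal D\cap\mathcal W$. They use
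$$O\Big(\frac{k^2\log n}{\pi\delta^2}\Big)=O\Big(\frac{\hat d\log n}{\lambda\delta^2}\Big)=O(J^3d\log n)$$
probes.

Apply Lemma 5, then search $\mathcal W_1$, and then search $\mathcal W_2$. The total failure probability is $O(J^{-2})$, which is at most $\varepsilon$ for large $J_0$. ∎

## VII. Proof of Theorem 2

Write $A=A(f)$, and let $\tau(z)=\sqrt z-\sqrt{d-z}$ on $[0,d]$. A step of length $\lfloor\sqrt{v_x}\rfloor$ from $x$ changes $\tau$ by at least $\lfloor\sqrt{v_x}\rfloor/(2\sqrt{2v_x})>1/6$. Chaining such steps gives, for all counts $x,y$,
$$\rho(f(x),f(y))\le\sqrt A\,\big(1+6|\tau(x)-\tau(y)|\big). \tag{9}$$

Consider one test. Let $X_1,\dots,X_d\in\{0,1\}$ have any joint law. Put $Z=\sum_iX_i$ and $\bar z=\mathbb EZ$, and let $Y$ be the outcome. Let $G$ be $\tau(Z)-\tau(\bar z)$ rounded toward zero. Using fresh randomness, a genie reports $G$ with probability $p(G)$, where
$$p(g)=\min\{1,A(1+g^2)\},$$
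and otherwise reports $*$. Call the report $\tilde G$, and let $W=(Y,\tilde G)$.

**Lemma 7.** *For an absolute constant $K$,*
$$I(Z;W)\le KA+\tfrac12\sum_iI(X_i;W).$$

*Proof.* We first bound the sum from below. Let $\bar z_g=\mathbb E[Z\mid G=g]$. Since $\tau$ is increasing, $|\tau(\bar z_g)-\tau(\bar z)|\ge|g|$. Therefore
$$d\cdot\mathrm{kl}(\bar z_g/d\,\|\,\bar z/d)\ge d\,\rho(\bar z_g/d,\bar z/d)^2\ge g^2/2 .$$
The law of $(X_i)$ given $\tilde G=g$ equals its law given $G=g$. Joint convexity of $\mathrm{kl}$ then yields
$$\sum_iI(X_i;W)\ge\sum_iI(X_i;\tilde G)\ge\tfrac12\,\mathbb E[p(G)G^2]. \tag{10}$$

Next, $I(Z;W)\le I(Z;Y)+I(Z;\tilde G)$, because $Y$ and $\tilde G$ are independent given $Z$. Each term is at most the expected divergence from any fixed reference law. Fix a count $z$, and let $g$ be the corresponding value of $G$.

For $Y$, use the Bernoulli law with mean $b=(1-A/4)f(\lfloor\bar z\rfloor)+A/8$. By (9), $\rho(f(z),b)=O(\sqrt A(1+|g|))$, and hence $\rho(f(z),b)^2=O(p(g))$. Since $b$ and $1-b$ are at least $A/8$, both likelihood ratios are $O(1+g^2)$. The elementary bound
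$$r\log r-r+1=O\big((\sqrt r-1)^2\log(e+r)\big),\qquad r\ge0,$$
now gives $\mathrm{kl}(f(z)\|b)=O(p(g)\log(e+|g|))$.

For $\tilde G$, give mass $A/(16(1+g'^2))$ to each integer $g'$. The remaining mass, at least $1-A/4$, goes to $*$. The divergence from this law is at most
$$p(g)\log\big(16(1+g^2)^2\big)+A/2=O\big(p(g)\log(e+|g|)\big).$$

Thus $I(Z;W)\le K'\,\mathbb E[p(G)\log(e+|G|)]$ for an absolute $K'$. When $|g|$ exceeds an absolute constant, $K'\log(e+|g|)\le g^2/4$. For the remaining $g$, $p(g)=O(A)$. So $I(Z;W)\le KA+\frac14\mathbb E[p(G)G^2]$, and (10) completes the proof. ∎

Take $d$ disjoint blocks of $\lfloor n/d\rfloor$ items, and choose one defective $D_i$ uniformly and independently from each block. Given a scheme with $T$ tests, relabel the items at random and then fix all of its randomness suitably. This gives a deterministic scheme with error at most $\varepsilon$ under the block prior.

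Run this scheme, and define the genie at time $t$ from the conditional law given $W^{t-1}$. Let $X_i$ indicate whether $D_i$ is in pool $t$. Given $W^{t-1}$, the bit $X_i$ is a function of $D_i$, and $W_t$ depends on $\mathcal D$ only through the count. Apply Lemma 7 conditionally and sum over $t$:
$$I(\mathcal D;W^T)\le KAT+\tfrac12\sum_iI(D_i;W^T)\le KAT+\tfrac12I(\mathcal D;W^T).$$
The second inequality uses the independence of the $D_i$. Hence $I(\mathcal D;Y^T)\le2KAT$, and Fano's inequality proves the theorem. ∎

## VIII. Proof of Theorem 3

The general bounds and case a) follow from Theorems 1 and 2. Case c) follows from Lemma 1 and Theorem 2.

For b), suppose that $f$ takes $r$ values. Join two values if they occur at adjacent counts. This graph is connected, so the triangle inequality gives $A(f)\le(r-1)^2A^{(1)}(f)$, and a) applies. ∎

*Verification of Example 1.* The counts $d/2$ and $d/2+\lfloor d^{1/4}\rfloor$ show that $A^{(1)}(f)=\Theta(1)$.

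Let $Z$ be a sum of independent Bernoulli variables with variance $\varsigma^2$, and put $r=1+\varsigma+|\mathbb EZ-d/2|$. The law of $Z$ is unimodal, its mode is within $1$ of its mean, and its masses are $O(1/(1+\varsigma))$. Its masses within $r/4$ of $d/2$ are therefore $O(1/r)$. Also $\mathbb E(1+|Z-d/2|)\le r$. So $\log((1+|Z-d/2|)/r)$ has exponential tails on both sides, and its variance is $O(1)$.

Since $f$ takes values in $[1/4,3/4]$, bounding relative entropy by chi-square divergence, as in [1], gives $I(Z;Y)=O(\mathrm{Var}f(Z))=O(1/\log^2d)$. The count of a fixed pool is hypergeometric, and so has the law of such a sum [19]. Fano's inequality gives the bound on $T_{\rm na}$.

*Verification of Example 2.* An admissible pair with different values has $|x-y|=O(\sqrt u)$, so $A(f)=O(u^{-1/2})$. The pair $u$, $u-\lfloor\sqrt u\rfloor$ attains this order.

## Appendix A: Proof of Lemma 1

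Use a Bernoulli design with inclusion probability $p=(x+1)/(d+2)$. Then $Z\sim\mathrm{Bin}(d,p)$ has mean within $1$ of $x$ and variance in $[v_x/6,v_x]$. Define
$$\mathbf u(z)=\big(\sqrt{f(z)},\sqrt{1-f(z)}\big),\qquad V=\mathbb E\|\mathbf u(Z)-\mathbb E\mathbf u(Z)\|^2 .$$
By (F1), both $x$ and $y$ have mass $\Omega(v_x^{-1/2})$. So $V=\Omega(\rho(f(x),f(y))^2/\sqrt{v_x})$. Also by (F1), the events $Z\le\min\{x,y\}$ and $Z\ge\max\{x,y\}$ have probability $\Omega(1)$. For monotone $f$, this gives $V=\Omega(\rho(f(x),f(y))^2)$.

Suppose a rival $d$-set misses $\ell$ defectives, and let $Z'$ be its count in a random pool. Then $1-\mathbb E\langle\mathbf u(Z),\mathbf u(Z')\rangle$ is the expected variance of $\mathbf u(Z)$ given the $d-\ell$ shared inclusion bits. In the Hoeffding decomposition of the symmetric function $\mathbf u(Z)$, at least a fraction $\ell/d$ of the weight at each positive degree involves the other $\ell$ bits. This expected variance is therefore at least $\ell V/d$.

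By the Bhattacharyya and union bounds, maximum-likelihood decoding fails with probability at most $\sum_{\ell\ge1}n^{2\ell}e^{-T\ell V/d}$. Take $T=\lceil(d/V)\log(2n^2/\varepsilon)\rceil$. ∎

## Appendix B: Proof of Lemma 5

**Step 1: two distinguishable Poisson means.** We find an integer $y$ with $|y|\le v/10$, and reals $\nu_1,\nu_2$, such that $\Phi(\nu)=\mathbb E\phi(y+P_\nu)$ satisfies
$$0<\nu_2-\nu_1\le\min\{\nu_1,\sqrt{\nu_1}\},\qquad\nu_2\le\alpha^4v/J^3,\qquad|\Phi(\nu_2)-\Phi(\nu_1)|\ge\alpha. \tag{11}$$

In the short case, (4) gives $y\in[x,x+w)$ with $|\nabla\phi(y)|\ge\beta$. By (F3), $|\Phi'|\ge\beta/2$ on $[0,\beta/4]$. Take $\nu_1=\beta/8$ and $\nu_2=\beta/4$.

In the long case, take $y=x'-\mu$, $\nu_1=\mu$ and $\nu_2=\mu+\beta s/2$. By (5) and (F3), $|\Phi'|\ge\beta/(2s)$ on $[\nu_1,\nu_2]$. In both cases the size conditions follow from (6) and (7).

**Step 2: a responsive background set.** Put each item in $U$ independently with probability $2M/d$, and let $u=Z(U)$. With probability at least $1-J^{-2}$ we have $|u-2M|\le J\sqrt{2M}$. Assume this from now on.

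Let $p_i=\nu_i/(2M)$. By (F2) and (11), $\mathrm{Bin}(u,p_i)$ is within $p_i+J\sqrt{p_i}\le\alpha/10$ of $P_{\nu_i}$ in total variation. For $B\subseteq\mathcal N\setminus U$, define
$$F_B(p)=\mathbb E\phi\big(Z(B)-v+\mathrm{Bin}(u,p)\big).$$
This is the mean of a probe of $B$ together with a random subset of $U$ of density $p$. If $Z(B)=v+y$, then $|F_B(p_2)-F_B(p_1)|\ge0.8\alpha$.

Draw $\lceil v^{0.6}\rceil$ sets $B$, each with inclusion probability $(v+y)/(d-2M)$. Each count has variance $\Theta(v)$ and mean $v+y+O(\sqrt v)$. By (F1), some set has count exactly $v+y$, except with probability at most $1/v$.

For every set, estimate $F_B(p_1)$ and $F_B(p_2)$ to within $\alpha/20$. This takes $O(v^{0.6}\alpha^{-2}\log v)=O(v)$ probes and fails with probability at most $1/v$. Keep the set with the largest estimated absolute difference. Its true difference has absolute value at least $\alpha/2$, and we know its sign.

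**Step 3: the defectives in $U$.** In each round, draw $p$ uniformly from $[p_1,p_2]$. Include each $i\in U$ according to an independent bit $X_i$ of mean $p$, add the kept set $B$, and probe. If the result is $Y$, give item $i$ the score
$$\pm\frac{p_1\,Y\,(X_i-p)}{2p(1-p)},$$
with the sign from Step 2. Randomizing the density in this way is Tardos's idea [17].

The score lies in $[-1,1]$ and has second moment at most $2p_1$. Its mean is zero for a non-defective. For a defective, $\mathbb E[Y(X_i-p)\mid p]=p(1-p)F_B'(p)/u$, so the mean score is
$$\frac{p_1\,|F_B(p_2)-F_B(p_1)|}{2u(p_2-p_1)}\ge\frac{p_1\alpha}{8\sqrt{\nu_1}} .$$
Since $|\Phi'|\le1$, we have $\alpha\le\nu_2-\nu_1\le\sqrt{\nu_1}$, and Lemma 2 applies. It recovers $\mathcal D\cap U$ with $O(M\alpha^{-2}\log n)=O(v\log n)$ probes. We now know $u\ge M$ defectives.

**Step 4: calibration.** Form $\mathcal W_2\subseteq\mathcal N\setminus U$ afresh, with inclusion probability $(v-M/2)/(d-2M)$. Let $\mathcal W_1$ consist of the remaining items outside $U$. With probability $1-O(J^{-2})$,
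$$|Z(\mathcal W_2)-(v-M/2)|\le J\sqrt v. \tag{12}$$
Then (R1) holds for $\mathcal W_1$ with $\hat d=d-v-3M/2$.

We can probe $\mathcal W_2$ together with any number $a\in\{0,\dots,M\}$ of known defectives. Apply Lemma 3, with accuracy $\eta/4$, to the functions $a\mapsto\phi(z+a-v)$, where $z$ ranges over the counts allowed by (12). With $O(v)$ probes we obtain $\hat z$ in that range such that
$$|\phi(Z(\mathcal W_2)+a-v)-\phi(\hat z+a-v)|\le\eta\qquad(0\le a\le M).$$
For $|t|\le M/5$, let $B_t$ be $\mathcal W_2$ together with $v+t-\hat z$ known defectives. This number lies in $[0,4M/5]$, so (R2) holds for $\mathcal W_1$.

Once $\mathcal D\cap\mathcal W_1$ is known, we know $Z(\mathcal W_2)$ exactly. We also know $d-Z(\mathcal W_2)\ge v+M/5$ defectives outside $\mathcal W_2$. Taking $B_t$ to be $v+t$ of them makes $\mathcal W_2$ ready. ∎

## Appendix C: Proof of Lemma 6

### 1. The short case

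Each of the $wk$ lines parallel to some $L_a$ has a binomial count, with mean within $1$ of $\lambda k$. By Bernstein's inequality, all these counts lie within $k^{2/3}$ of $\lambda k$, except with probability at most $1/v$.

For each line $\ell$, apply Lemma 3 to the functions $t\mapsto\phi(t+z)$ on $|t|\le M/5$, where $|z-\lambda k|\le k^{2/3}$. By (R2), shifted probes of $\ell$ supply the required bits. Except with probability $O(1/v)$, we obtain integers $\hat z_\ell$ such that
$$|\phi(t+Z(\ell))-\phi(t+\hat z_\ell)|\le4\eta\qquad\text{for all }\ell\text{ and all }|t|\le M/5. \tag{13}$$
We do not claim that $\hat z_\ell$ is close to $Z(\ell)$. The number of probes is $O(wk^{5/3}\eta^{-2}\log v)=O(k^2)$, because $w\eta^{-2}\le v^{1/20}$ and $k^{1/3}\ge v^{1/9}$.

Set $\hat b_j=\sum_a\hat z_{j+L_a}$. By (2) and (R2), the conditional mean of $Y_j$ is within $\eta$ of
$$\phi\Big(x+w-w\xi_j+\sum_{a=1}^w\big(Z(j+L_a)-\hat z_{j+L_a}\big)\Big).$$
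Remove the summands one at a time using (13). All shifts involved are $O(\sqrt v+wk)\le M/5$. Thus $|e_j|\le5w\eta\le5v^{-1/100}$ outside an event of probability $O(1/v)$. Since always $|e_j|\le1$, the lemma follows in this case.

### 2. The long case

Put $\sigma=\lfloor\beta s/4\rfloor\ge\beta s/8$. By (5),
$$k/\sigma\le8\Lambda^3e^\Lambda. \tag{14}$$
The plane holds at most $k^2$ defectives, except with probability at most $e^{-\Lambda^2}$.

**Refining an estimate.** Suppose that $Z(E)\le k^2$ and that we have an integer $z$ with $|Z(E)-z|\le2\sigma$. We show how to halve this error bound.

By (5) and (F3), $\phi_\mu$ is monotone on $[x'-2\sigma,x'+2\sigma]$, with increments of size at least $\beta/(2s)$. Probe $E$ with shift $x'-z$ a total of $O(\beta^{-4}\Lambda^2)=O(\Lambda^{14})$ times. By (8) and Hoeffding's inequality, the average is within $\beta^2/32$ of $\phi_\mu(x'+Z(E)-z)$, except with probability at most $e^{-\Lambda^2}$.

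Choose the integer $t\in[-2\sigma,2\sigma]$ for which $\phi_\mu(x'+t)$ is closest to the average, and replace $z$ by $z+t$. When the average is accurate,
$$|z+t-Z(E)|\le\frac{\beta^2}{16}\cdot\frac{2s}{\beta}\le\sigma .$$

**A hierarchy of sets.** We apply this refinement along the fast Walsh transform. Write $k^2=2^r$, and view the plane as $\mathbb F_2^r$. Let $L_a^\perp$ be the set of $k$ characters, with values $\pm1$, that are trivial on $L_a$.

Fix $a$, and choose subgroups $V_0\subset\dots\subset V_r$ with $|V_i|=2^i$ and $V_{r/2}=L_a$. Let $\mathcal E_i$ be the family of nonempty sets of the form
$$(c+V_i)\cap\{\chi=\omega\},\qquad c\in\mathbb F_k^2,\quad\chi\in L_a^\perp,\quad\omega=\pm1 .$$
For $i\le r/2$, these are just the cosets of $V_i$. For $i>r/2$, the characters have $2^i/k$ distinct restrictions to $V_i$. Hence
$$|\mathcal E_i|\le2k+k^2/2^i .$$
Each member of $\mathcal E_i$ is a disjoint union of at most two members of $\mathcal E_{i-1}$.

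Let $i_0$ be the largest integer with $2^{i_0}\le\sigma^2/\Lambda^3$. By (5) and (7), $0\le i_0\le r$. By (14), $r-i_0=O(\Lambda)$.

For $E\in\mathcal E_{i_0}$, estimate $Z(E)$ by rounding $\lambda|E|$. By (R1), $\mathbb EZ(E)$ is within $\sigma/4$ of $\lambda|E|$. Bernstein's inequality shows that the error is at most $\sigma$, except with probability at most $2e^{-\Lambda^3/12}\le e^{-\Lambda^2}$.

For $i=i_0+1,\dots,r$, estimate each member of $\mathcal E_i$ by adding the estimates of its parts and refining the sum. Over all $w$ directions, the number of probes is
$$O(\Lambda^{14})\cdot w\big(2k(r-i_0)+k^22^{-i_0}\big)=O\big(wk\Lambda^{15}+k^2\Lambda^{23}w/s^2\big)=O(k^2).$$
The last step uses $k\ge w\Lambda^{15}$ and $w/s^2\le v^{-1/500}$.

**Mean-square accuracy.** The estimate of one set $E\in\mathcal E_r$ depends on a tree of at most $N_0=2^{r-i_0+1}=e^{O(\Lambda)}$ estimates. Its error is therefore at most $\sigma$, except with probability at most $(N_0+1)e^{-\Lambda^2}$.

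In every case the estimate is within $2\sigma N_0$ of $\lambda|E|$, since each refinement moves it by at most $2\sigma$. By (R1) and the binomial fourth moment, $\mathbb E(Z(E)-\lambda|E|)^4=O(k^4)$. Cauchy–Schwarz and (14) now bound the mean-square error by
$$\sigma^2\big(1+e^{O(\Lambda)-\Lambda^2/2}\big)\le2\sigma^2 .$$
So for every $\chi\in\bigcup_aL_a^\perp$, we have an estimate of the Walsh coefficient
$$\hat\xi(\chi)=Z(\{\chi=1\})-Z(\{\chi=-1\})$$
with mean-square error at most $8\sigma^2$.

**The predictions.** Character orthogonality gives $Z(j+L_a)=k^{-1}\sum_{\chi\in L_a^\perp}\hat\xi(\chi)\chi(j)$. Distinct groups $L_a^\perp$ share only the trivial character $\mathbf 1$. Therefore
$$b_j=\frac wk\,\hat\xi(\mathbf 1)+\frac1k\sum_{\chi\in\Gamma}\hat\xi(\chi)\chi(j),$$
where $\Gamma$ consists of $w(k-1)$ distinct nontrivial characters.

Substitute the estimated coefficients to get $\tilde b_j$, and round to get $\hat b_j$. By Parseval's identity,
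$$\frac1{k^2}\sum_j\mathbb E(\tilde b_j-b_j)^2\le8\sigma^2\Big(\frac{w^2}{k^2}+\frac wk\Big)\le16\sigma^2 .$$
No independence between the estimation errors is needed here.

By Markov's inequality, $\Pr(b_j>k^2)\le w/k\le\Lambda^{-15}$. If $b_j\le k^2$ and $|\hat b_j-b_j|\le s$, then (8) applies to the probe in step 3. Together with (2) and (F3), it gives
$$|e_j|\le2\eta+|\hat b_j-b_j|/s .$$
This inequality also holds when $|\hat b_j-b_j|>s$, because $|e_j|\le1$. Hence
$$k^{-2}\sum_j\mathbb Ee_j^2=O\big(\eta^2+\sigma^2/s^2+\Lambda^{-15}\big)=O(\Lambda^{-6})=O(J^{-6}).$$
This completes the proof. ∎
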